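\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\CP}{C_P}
\newcommand{\CD}{C_D}
\newcommand{\BB}{\mathbb{B}^{d\times n}_{\neq 0}}
\newcommand{\Diag}{\mathrm{Diag}}

\newtheorem{theorem}{Theorem}

\title{The Coordinate Descent Face-Off: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomized coordinate descent (RCD) can train a linear predictor through either the primal or the dual problem. Csiba and Richt\'arik reduced the comparison of the two complexity bounds to the ratio of two quantities computed from the $d\times n$ data matrix. For binary data they found the extreme values of this ratio, and deduced that the primal bound is at least as good when $d\geq n$ and there are at least $n^2+3n$ nonzeros. We give a short proof of these results. The extreme values come from two identities and one explicit matrix. The density criterion takes one line, and $n^2$ nonzeros suffice. We also show that the primal bound is at least as good for every binary matrix without zero rows or columns exactly when $d\geq\lfloor (n+1)^2/4\rfloor$. Finally, one chain of inequalities shows that importance sampling minimizes the total complexity bound, even among non-serial samplings.
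\end{abstract}

\section{Introduction}

An L2-regularized empirical risk minimization (ERM) problem with $d$ features and $n$ examples offers two ways of running RCD. A primal step \cite{NSync} reads a row of the data matrix, and a dual step \cite{SDCA,Quartz} reads a column. For ridge regression, Hefny, Needell and Ramdas \cite{HNR} studied how the choice depends on the shape of the matrix.

Csiba and Richt\'arik \cite{CR} charged each step for the nonzeros it reads, and found that the shape alone does not decide the matter. Their work later appeared in \cite{ALT} and in \cite[Chapter 5]{Thesis}. All our theorem numbers and comparisons refer to the 2016 text \cite{CR}.

The main theorem of their comparison concerns binary data. It gives tight bounds on the ratio of the primal and dual costs \cite[Theorem 4]{CR}, and from these a criterion for the winner \cite[Theorem 5]{CR}. The original proof runs two exchange arguments, classifies the matrices at which each one stops, and evaluates the costs there. It then reuses one of the exchanges to reach both extremes at once. The criterion is extracted from the resulting formulas by four rounding estimates. We know of no shorter proof in the literature. Related results on bipartite graphs \cite{CGZD,ZZ} optimize the sum of the squared degrees over both sides together, whereas here one side is compared with the other.

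\subsection{Contributions}

We prove the tight bounds (Theorem~\ref{thm:ratio}) with no exchange argument and no classification of extremal matrices. We prove the density criterion (Theorem~\ref{thm:dense}) in one line, independently of those bounds and under a weaker hypothesis. We replace the sufficient condition $d\geq n^2+3n$ of \cite[Corollary 6]{CR} by a necessary and sufficient one (Theorem~\ref{thm:shape}). We also replace the perturbation argument for optimal sampling \cite[Theorem 2]{CR} by a direct estimate that covers all proper samplings (Theorem~\ref{thm:sampling}). No proof below relies on a result of \cite{CR}.

The tools are classical. Summing the products $(x-a)(b-x)$ for $x\in[a,b]$ is the idea behind the Bhatia--Davis inequality \cite{BD} and a standard proof of Kantorovich's inequality. The integer inequality $(x-t)(x-t-1)\geq0$ is folklore. Our argument with a deck of cards is the subadditivity of the inversion number of a permutation. The extremal matrix is filled by McNaughton's wrap-around rule \cite{McN}, and its row and column counts are the ones identified in \cite{CR}.

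\section{Primal and Dual RCD for ERM}

We use the setting of \cite{CR}. The data matrix $\bX\in\R^{d\times n}$ has no zero rows or columns, the losses $\phi_j$ are convex and $\beta$-smooth, and $\lambda>0$. The primal and dual problems are
\[
\min_{w\in\R^d}\ \frac1n\sum_{j=1}^n\phi_j(\langle \bX_{:j},w\rangle)+\frac\lambda2\|w\|_2^2,
\qquad
\max_{y\in\R^n}\ -\frac{\|\bX y\|_2^2}{2\lambda n^2}-\frac1n\sum_{j=1}^n\phi_j^*(-y_j).
\]
With $\|\cdot\|_0$ counting nonzero entries, put
\[
r_i:=\|\bX_{i:}\|_0,\qquad c_j:=\|\bX_{:j}\|_0,\qquad
\alpha:=\|\bX\|_0=\sum_{i=1}^d r_i=\sum_{j=1}^n c_j .
\]

Each step of primal RCD updates the coordinates in a random set $\hat S\subseteq\{1,\dots,d\}$, called a \emph{sampling}. The sampling is \emph{proper} if every $p_i:=\mathbb{P}(i\in\hat S)$ is positive, and \emph{serial} if $|\hat S|=1$ always. The stepsizes are set by a vector $u\in\R^d$ satisfying
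\begin{equation}\label{eq:ESO}
\mathbf{P}\circ\bX\bX^\top\preceq\Diag(p\circ u),
\qquad \mathbf{P}_{ik}:=\mathbb{P}(i\in\hat S,\ k\in\hat S),
\end{equation}
where $\circ$ is the entrywise product. For a serial sampling $\mathbf{P}$ is diagonal, and one takes $u_i=\|\bX_{i:}\|_2^2$. Dual RCD has probabilities $q_j$ and parameters $v_j$, defined in the same way with $\bX^\top$ in place of $\bX$.

\section{Total Complexity and the Sampling that Minimizes It}

Up to logarithmic factors, the iteration bounds of \cite{NSync,Quartz}, recalled in \cite[Theorem 1]{CR}, are
\[
K_P:=\max_i\frac{\beta u_i+\lambda n}{p_i\lambda n},
\qquad
K_D:=\max_j\frac{\beta v_j+\lambda n}{q_j\lambda n}.
\]
Multiplying by the expected number of nonzeros read in a step gives the \emph{total complexities}
\[
T_P:=K_P\sum_i p_ir_i,\qquad T_D:=K_D\sum_j q_jc_j .
\]
As in \cite{CR}, the theorems below compare these expressions. The convergence results motivate the definitions, and we neither use nor reprove them. The data enter through
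\[
\CP(\bX):=\sum_{i=1}^d r_i\|\bX_{i:}\|_2^2,
\qquad
\CD(\bX):=\sum_{j=1}^n c_j\|\bX_{:j}\|_2^2=\CP(\bX^\top).
\]

\begin{theorem}\label{thm:sampling}
Over all proper samplings and all admissible $u$ and $v$,
\[
\min T_P=\alpha+\frac{\beta}{\lambda n}\CP(\bX),
\qquad
\min T_D=\alpha+\frac{\beta}{\lambda n}\CD(\bX).
\]
Each minimum is attained by exactly one serial sampling, namely importance sampling:
$p_i\propto\beta\|\bX_{i:}\|_2^2+\lambda n$ and $q_j\propto\beta\|\bX_{:j}\|_2^2+\lambda n$.
\end{theorem}

All proofs are in the Appendix.

\section{The Face-Off}

By Theorem~\ref{thm:sampling}, it remains to compare $\CP$ with $\CD$.

\subsection{General Data}

Here the argument of \cite[Theorem 3]{CR} is already short, and we only recall it. The numbers $\CP/\|\bX\|_F^2$ and $\CD/\|\bX\|_F^2$ are averages of the $r_i$ and of the $c_j$, with weights proportional to $\bX_{ij}^2$. They therefore lie in $[1,n]$ and $[1,d]$, and $1/d\leq\CP/\CD\leq n$. For $d,n\geq2$, all the endpoints are approached by matrices supported on the first row and first column, with the weight concentrating on entry $(1,2)$ or on entry $(2,1)$. A matrix with no zero entries has ratio $n/d$.

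\subsection{Binary Data}

Write $\BB$ for the set of $d\times n$ matrices with entries in $\{-1,0,1\}$ and no zero rows or columns. On this set $\max\{d,n\}\leq\alpha\leq dn$, and
\[
\CP=\sum_i r_i^2,\qquad \CD=\sum_j c_j^2 .
\]
For $d,n\geq2$, define
\begin{align}
L(\alpha,n)&:=(2t+1)\alpha-nt(t+1), & t&:=\lfloor\alpha/n\rfloor, \label{eq:L}\\
U(\alpha,n,d)&:=(n+1)\alpha-nd-s(n-1-s), & s&:=(\alpha-d)\bmod(n-1). \label{eq:U}
\end{align}
These are the functions $L$ and $U$ of \cite{CR}. Indeed, in terms of $t$ and $s$, the definitions there read
\[
nt^2+(\alpha-nt)(2t+1)
\qquad\text{and}\qquad
(n+1)(\alpha-d-s)+d-1+(s+1)^2,
\]
which expand to \eqref{eq:L} and \eqref{eq:U}. If $d=1$ or $n=1$, the matrix has no zero entries and the ratio is $n/d$.

\begin{theorem}[Tight bounds]\label{thm:ratio}
Let $d,n\geq2$, and let $\alpha$ be an integer with $\max\{d,n\}\leq\alpha\leq dn$. Every $\bX\in\BB$ with $\|\bX\|_0=\alpha$ satisfies
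\[
\frac{L(\alpha,d)}{U(\alpha,d,n)}\ \leq\ \frac{\CP(\bX)}{\CD(\bX)}\ \leq\ \frac{U(\alpha,n,d)}{L(\alpha,n)},
\]
and each bound is attained by such a matrix.
\end{theorem}

This is \cite[Theorem 4]{CR} with a misprint corrected. There, the last two arguments of $U$ are interchanged in the definition of the bound $R$. Read literally, that would give ratio $1$ for the all-ones matrix, whose ratio is $n/d$. The order above is the one that the proofs in \cite{CR} establish and use.

The next result contains \cite[Theorem 5]{CR}, which assumes $d\geq n$ and $\alpha\geq n^2+3n$.

\begin{theorem}[Density criterion]\label{thm:dense}
Let $\bX\in\BB$. If $\|\bX\|_0\geq n^2$, then $\CP(\bX)\leq\CD(\bX)$. If $\|\bX\|_0\geq d^2$, then $\CD(\bX)\leq\CP(\bX)$.
\end{theorem}

For $n\geq3$ the threshold cannot be lowered to $n^2-2$. Zeroing two entries in one row of the $n\times n$ all-ones matrix gives $\CP=n^3-4n+4$ and $\CD=n^3-4n+2$.

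Since $\alpha\geq d$, Theorem~\ref{thm:dense} already implies \cite[Corollary 6]{CR}, which says that $\CP\leq\CD$ whenever $d\geq n^2+3n$. The exact threshold is about four times smaller.

\begin{theorem}[Shape criterion]\label{thm:shape}
The inequality $\CP(\bX)\leq\CD(\bX)$ holds for every $\bX\in\BB$ if and only if $d\geq\lfloor(n+1)^2/4\rfloor$. The reverse inequality holds for every $\bX\in\BB$ if and only if $n\geq\lfloor(d+1)^2/4\rfloor$.
\end{theorem}

For example, with $n=4$ examples the threshold is $d=6$. For $d=5$, a row of ones placed above the $4\times4$ identity matrix has $\CP=20=U(8,4,5)$ and $\CD=16=L(8,4)$.

\section{Conclusions and Extensions}

The comparison of primal and dual RCD on binary data comes down to summing quadratic functions of the row and column counts. The proof of the density criterion also applies beyond binary data. If all nonzero entries have magnitude in $[a,b]$, with $a>0$, then $\CP\leq b^2n\alpha$ and $\CD\geq a^2\alpha^2/n$. Hence $\CP\leq\CD$ as soon as $\alpha\geq(b/a)^2n^2$.

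All these statements concern the bounds $T_P$ and $T_D$ on total work. In particular, Theorem~\ref{thm:sampling} does not rule out a gain in running time from processing a minibatch in parallel.

\section*{APPENDIX}

\section*{Proof of Theorem~\ref{thm:sampling}}

The diagonal entries of \eqref{eq:ESO} give $u_i\geq\|\bX_{i:}\|_2^2$. By the definition of $K_P$,
\[
T_P=\sum_i (K_Pp_i)\,r_i\ \geq\ \sum_i\Big(1+\frac{\beta}{\lambda n}\|\bX_{i:}\|_2^2\Big)r_i=\alpha+\frac{\beta}{\lambda n}\CP .
\]
Every $r_i$ is positive, so equality holds exactly when $u_i=\|\bX_{i:}\|_2^2$ for all $i$ and $p_i\propto\beta u_i+\lambda n$. Among serial samplings this describes importance sampling. For $T_D$, replace rows by columns. \qed

\section*{Proof of Theorem~\ref{thm:ratio}}

Transposition exchanges the two bounds, so we treat only the upper one. Since $\sum_ir_i=\sum_jc_j=\alpha$, definitions \eqref{eq:L} and \eqref{eq:U} give the identities
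\begin{align}
\CD-L(\alpha,n)&=\sum_j(c_j-t)(c_j-t-1), \label{eq:cols}\\
U(\alpha,n,d)-\CP&=\sum_i(r_i-1)(n-r_i)\ -\ s(n-1-s). \label{eq:rows}
\end{align}
It suffices to show that both right-hand sides are nonnegative, and that both vanish for some matrix.

\paragraph{Nonnegativity.}
Each term in \eqref{eq:cols} is a product of consecutive integers.

For \eqref{eq:rows}, take a deck of $n-1$ cards. A \emph{cut of size $x$} moves the top $x$ cards, as a block, to the bottom. It reverses the relative order of exactly $x(n-1-x)$ pairs of cards. Cuts are rotations, so successive cuts of sizes $r_1-1,\dots,r_d-1$ amount to one cut of size $(\alpha-d)\bmod(n-1)=s$. A pair that ends up reversed was reversed by at least one of the $d$ cuts. Hence $s(n-1-s)\leq\sum_i(r_i-1)(n-r_i)$.

\paragraph{Attainment.}
Start from $r_1=\dots=r_d=1$ and hand out the remaining $\alpha-d\leq d(n-1)$ units, raising each $r_i$ to $n$ before moving to the next. Then every $r_i$ is $1$ or $n$, except for a single value $s+1$ if $s>0$. So \eqref{eq:rows} vanishes.

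Now split the first $\alpha$ terms of the sequence $1,2,\dots,n,1,2,\dots,n,\dots$ into consecutive blocks of lengths $r_1,\dots,r_d$. Let row $i$ have ones in the columns listed in block $i$, and zeros elsewhere. These columns are distinct because $r_i\leq n$. Each column is listed $t$ or $t+1$ times in total, so \eqref{eq:cols} vanishes. Since $t\geq1$, the matrix lies in $\BB$. \qed

\section*{Proof of Theorem~\ref{thm:dense}}

Using $r_i\leq n$, then $\alpha\geq n^2$, and then the Cauchy--Schwarz inequality,
\[
\CP=\sum_ir_i^2\ \leq\ n\alpha\ \leq\ \frac{\alpha^2}{n}\ \leq\ \sum_jc_j^2=\CD .
\]
The second claim is the first one applied to $\bX^\top$. \qed

\section*{Proof of Theorem~\ref{thm:shape}}

By transposition, only the first claim needs proof. Let $f(x):=x(n+1-x)$. Then $f\geq n$ on $[1,n]$, and the maximum of $f$ over the integers is $h:=\lfloor(n+1)^2/4\rfloor$. Therefore
\begin{equation}\label{eq:f}
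\CD-\CP=\sum_if(r_i)-\sum_jf(c_j)\ \geq\ dn-nh,
\end{equation}
which shows that $d\geq h$ is sufficient.

Conversely, let $d<h$. If $d<n$, the all-ones matrix has $\CP>\CD$. Otherwise $n\leq d<h$, which forces $n\geq3$. Put $t:=\lceil n/2\rceil$, so that $f(t)=h$ and $f(t+1)=h+n-2t\geq h-1$. Among the $n-1$ integers $nt,\dots,nt+n-2$, choose $\alpha\equiv d\pmod{n-1}$. This value is admissible, since
\[
n\leq d<h\leq nt\leq\alpha<n(t+1)\leq n^2\leq dn .
\]
Take the matrix built for this $\alpha$ in the proof of Theorem~\ref{thm:ratio}. Here $s=0$, so every $r_i$ is $1$ or $n$, and $f(r_i)=n$. Every $c_j$ is $t$ or $t+1$, and at least one equals $t$. The identity in \eqref{eq:f} now gives $\CD-\CP<dn-n(h-1)\leq0$. \qed

\end{document}
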